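\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\kh}{\widehat{k}_{IC}}
\newcommand{\kr}{\widehat{k}_{R}}
\newcommand{\kt}{\widetilde{k}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\En}{\mathcal{E}_n}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Exact Error Rates and Optimal Model Selection\\ for Explosive Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how often an information criterion mistakes an explosive autoregression for a unit root process. Tao and Yu (2017) studied the limit of this probability, which is zero for AIC, BIC and HQIC in the leading cases. Here the probability is found up to a factor $1+o(1)$. One formula covers mildly explosive and regular explosive roots, all penalties bounded away from zero, and initial conditions from the recent to the infinite past. The errors need only a finite variance, together with a smoothness condition unless $\rho_n-1=o(n^{-1/2})$. For $\rho_n=1+n^{\alpha}/n$ and a zero initial value, the three criteria fail with probability asymptotic to $4\sqrt{p_n/\pi}\,\rho_n^{-n}$, where $p_n$ is the penalty. The formula also holds under indirect inference. For Gaussian errors we then find the best error exponent available to any scale-invariant rule. BIC and HQIC fall far short of it, but they attain it when computed from the time-reversed regression. For BIC and $\alpha\le1/2$, reversal raises the exponent from $n^{\alpha}$ to $n^{2\alpha}/(8\log n)$ and leaves the exponent under the unit root model unchanged.
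\end{abstract}

\section{Introduction}

An information criterion offers a simple way to decide whether a time series has a unit root or an explosive root. Tao and Yu (2017, TY hereafter) developed the limit theory for this decision. Their main theorems compare the penalty $p_n$ with $\rho_n^{2n}$, where $\rho_n$ is the explosive root. They conclude that AIC, BIC and HQIC select the unit root model with probability tending to zero when $\rho_n$ is fixed or equals $1+n^{\alpha}/n$ with $\alpha\in(0,1)$.

A limit of zero leaves two questions open. The first is how large the error probability is. Without an answer, the theory cannot compare penalties or estimators in the cases of most interest. The second is whether another selection rule could do better.

This paper answers both. First, we obtain an asymptotic equivalent of the error probability. It contains the limits of TY as special cases, and it corrects them when the penalty or the initial condition is large. Second, we prove that indirect inference leaves this equivalent unchanged. Third, in the Gaussian model we find the optimal trade-off between the two kinds of error on the logarithmic scale. The usual criteria are optimal only if $n(\rho_n-1)$ is at most about twice the penalty. The criterion computed from the regression of $X_{t-1}$ on $X_t$ is optimal for all the explosive models at once.

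Section 2 sets out the models and discusses earlier work. Sections 3, 4 and 5 treat the OLS estimator, the indirect inference estimator and the reverse regression. Section 6 compares the theory with simulation evidence, and Section 7 concludes. Proofs are in the appendix. We write $\Rightarrow$ for weak convergence, $a_n\sim b_n$ for $a_n/b_n\to1$, and $x_+$ for $\max(x,0)$. The letter $C$ denotes positive constants that do not depend on $n$ and may change from line to line.

\section{Models, Information Criteria and Related Literature}

We observe $X_0,\dots,X_n$ from
\begin{equation}
X_t=\rho_nX_{t-1}+u_t,\qquad t=1,\dots,n,
\end{equation}
where the $u_t$, $t\in\mathbb Z$, are iid with a fixed law that has mean zero and variance $\sigma^2\in(0,\infty)$. The unit root (UR) model has $\rho_n=1$. In the explosive models,
\[
\rho_n=1+c_n/n,\qquad c_n\to\infty,\qquad \rho_n\to\rho_\infty\in[1,\infty).
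\]
The model is mildly explosive (ME) if $\rho_\infty=1$ and regular explosive (EX) if $\rho_\infty>1$.

Let $\widehat\rho$ be the OLS estimator, with $\widehat\rho=1$ if all regressors vanish. The criteria are
\[
IC_k=\log\widehat\sigma_k^2+\frac{kp_n}{n},\qquad
\widehat\sigma_0^2=\frac1n\sum_{t=1}^n(X_t-X_{t-1})^2,\qquad
\widehat\sigma_1^2=\frac1n\sum_{t=1}^n(X_t-\widehat\rho X_{t-1})^2 .
\]
We set $\kh=0$ if $IC_0\le IC_1$ and $\kh=1$ otherwise. As in TY, $k=0$ stands for the UR model and $k=1$ for the model with a free root. AIC, BIC and HQIC have $p_n=2$, $\log n$ and $2\log\log n$. We always assume $\inf_np_n>0$.

The distribution theory of $\widehat\rho$ in the EX and ME models is given by Anderson (1959) and Phillips and Magdalinos (2007). Phillips (2008) proved consistent selection of the UR model when $p_n\to\infty$ and $p_n/n\to0$. Phillips and Lee (2015) showed that BIC can detect an ME root. The closest work is TY. Their Theorems 3.6 and 3.8 state that if $p_n/\rho_n^{2n}\to\varpi\in[0,\infty]$, then
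\begin{equation}\label{TY}
P\{\kh=0\mid k=1\}\to P\{\chi^2(1)<(1+\rho_\infty)^2\varpi\}.
\end{equation}
Their Theorems 4.6 and 4.8 state the same for indirect inference.

Rare events in explosive models have been studied under Gaussian errors. Bercu (2001) proved a large deviation principle for the Yule--Walker estimator. Bercu, Coutin and Savy (2012) obtained sharp large deviations at fixed thresholds for the drift estimator of an explosive Ornstein--Uhlenbeck process. They evaluate the probability of a negative estimate by rewriting it as a condition on the terminal value, and our proof starts from the same idea. Jiang, Wan and Yang (2022) proved Cram\'er-type moderate deviations in the Gaussian EX and ME models and deduced that the power of the unit root test tends to one at an exponential rate. Xu and Fryzlewicz (2026) give finite-sample upper bounds for a related Gaussian rule with known variance. Theorem \ref{thm1} below gives the exact constant for the information criteria, allows the root and the penalty to vary freely with $n$, and requires no Gaussian assumption or exponential moment.

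The notion of optimality in Section 5 is that of Hoeffding (1965). Error exponents for order selection in iid and stationary models are studied by Merhav (1989), Boucheron and Gassiat (2006) and Chambaz (2006). Reverse regression was used in unit root testing by Leybourne (1995) and in dating the collapse of bubbles by Phillips and Shi (2018). To our knowledge, its optimality against explosive alternatives is new.

\section{Error Probabilities Based on the OLS Estimator}

The initial condition has the form used by TY, except that it may also be fixed.

\begin{assumption}[IN]\label{IN}
$X_0=\sum_{-\kappa_n<t\le0}u_t$, where the integer $\kappa_n\ge0$ either is constant or tends to infinity no faster than some power of $n$.
\end{assumption}

Thus $\kappa_n=0$ gives $X_0=0$, and $\kappa_n/n$ may have any limit in $[0,\infty]$. The next assumption is used only for the exact rates. Its first case puts no further condition on the errors.

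\begin{assumption}[SM]\label{SM}
One of the following holds.
\begin{enumerate}
\item[(i)] The model is ME and $c_n=o(\sqrt n)$.
\item[(ii)] The model is ME and $\limsup_{|\xi|\to\infty}|Ee^{\mathrm i\xi u_1}|<1$.
\item[(iii)] The model is EX and $u_1$ has a bounded density.
\end{enumerate}
\end{assumption}

Put $v_n^2=\kappa_n+\sum_{t=1}^n\rho_n^{-2t}$. The standardized terminal value $Y_n=X_n/(\sigma\rho_n^nv_n)$ converges weakly to a variable $Y$. In the ME model, and whenever $\kappa_n\to\infty$, we have $v_n\to\infty$, so $Y$ is standard normal by the central limit theorem. In the EX model with constant $\kappa_n$, $Y$ is $X_0+\sum_{t\ge1}\rho_\infty^{-t}u_t$ divided by its standard deviation. This is again standard normal if the errors are Gaussian.

Define
\begin{equation}\label{Gamma}
\Gamma(m,\rho)=
\begin{cases}
1+\dfrac{2}{\rho\,(1+\sqrt{1-m})}, & 0\le m\le1,\\[3mm]
\dfrac12+\dfrac1{m\rho}+\sqrt{\dfrac14+\dfrac{1+\rho}{m\rho^2}}, & 1\le m\le\infty .
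\end{cases}
\end{equation}
This function is continuous on $[0,\infty]\times[1,\infty)$ and takes values in $[1,3]$, with $\Gamma(0,\rho)=1+1/\rho$ and $\Gamma(\infty,\rho)=1$. Finally, let
\begin{equation}\label{zn}
q_n=n(e^{p_n/n}-1),\qquad m_n=\frac{(1+\rho_n)q_n}{c_n},\qquad
z_n=\frac{1+\rho_n}{\rho_n^{\,n}}\sqrt{\frac{\Gamma(m_n,\rho_n)\,q_n}{1+(\rho_n^2-1)\kappa_n}} .
\end{equation}

\begin{theorem}\label{thm1}
Suppose that the data come from the ME or the EX model and that Assumption \ref{IN} holds.
\begin{enumerate}
\item[(1)] For every penalty sequence,
\[
P\{\kh=0\mid k=1\}=P(|Y|\le z_n)+o(1).
\]
\item[(2)] Under Assumption \ref{SM}, $Y$ has a continuous density $f_Y$, and when $z_n\to0$,
\[
P\{\kh=0\mid k=1\}=\{2f_Y(0)+o(1)\}\,z_n .
\]
\item[(3)] Under Assumption \ref{SM}, if $Y$ is standard normal, then for every penalty sequence,
\[
\lim_{n\to\infty}\frac{P\{\kh=0\mid k=1\}}{P\{\chi^2(1)\le z_n^2\}}=1 .
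\]
\end{enumerate}
\end{theorem}

\begin{remark}
Let $X_0=0$, let Assumption \ref{SM} hold, and use AIC, BIC or HQIC. If $c_n=n^{\alpha}$ with $\alpha\in(0,1)$, then
\[
P\{\kh=0\mid k=1\}\sim4\sqrt{p_n/\pi}\;\rho_n^{-n}.
\]
For $\alpha<1/2$ this holds for every error law with mean zero and finite positive variance, including discrete laws. For a fixed root $\rho>1$,
\[
P\{\kh=0\mid k=1\}=\{2f_Y(0)+o(1)\}(1+\rho)^{3/2}\rho^{-1/2}\sqrt{p_n}\,\rho^{-n}.
\]
In both cases (\ref{TY}) says only that the limit is zero.
\end{remark}

\begin{remark}
The constant cannot be found by inserting $\varpi=p_n/\rho_n^{2n}$ in (\ref{TY}). Doing so misses the factor $\sqrt\Gamma$, which tends to $\sqrt2$ in the first example above. The proof shows why. When $q_n/c_n\to\infty$, the criterion fails if $X_n$ lies in an interval centered at zero. When $q_n/c_n\to0$, it fails if $X_n$ lies in one of two short intervals near $\pm\sigma\sqrt{n/\rho_n}$. A path that ends between these intervals looks stationary, and the UR model is rejected. The intervals merge at $m_n=1$.
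\end{remark}

\begin{remark}
For normal $Y$, part (1) shows that the error probability tends to zero if and only if
\[
\frac{n(e^{p_n/n}-1)}{\rho_n^{2n}\{1+(\rho_n^2-1)\kappa_n\}}\to0 .
\]
It reduces to (\ref{TY}) when $p_n=o(n)$ and $\kappa_nc_n=o(n)$. Outside this range (\ref{TY}) needs correction. For example, a fixed root and $p_n=n^3$ give $\varpi=0$, yet $z_n\to\infty$ and the UR model is selected with probability tending to one. If $\kappa_n$ is proportional to $n$, the critical size of $q_n$ is $c_n\rho_n^{2n}$ rather than $\rho_n^{2n}$.
\end{remark}

\section{Error Probabilities Based on the Indirect Inference Estimator}

Following Phillips (2012), let $b_n(\rho)$ be the mean of $\widehat\rho$ in the Gaussian model with root $\rho$ and $X_0=0$. The indirect inference estimator $\breve\rho$ is a solution of $b_n(\breve\rho)=\widehat\rho$. For any estimator $\widetilde\rho$, write $\kt_{IC}$ for the selected model when $\widetilde\rho$ replaces $\widehat\rho$ in $IC_1$. The data need not be Gaussian.

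\begin{theorem}\label{thm2}
\leavevmode
\begin{enumerate}
\item[(1)] For every estimator and every sample, $\kt_{IC}\le\kh$.
\item[(2)] For $n\ge10$, $b_n$ is continuous and $\sup_{\rho\in\mathbb R}|b_n(\rho)-\rho|\le C/n$. Hence $\breve\rho$ exists and $|\breve\rho-\widehat\rho|\le C/n$.
\item[(3)] If $p_n=O(n)$ and $|\widetilde\rho-\widehat\rho|\le C/n$, then Theorem \ref{thm1} holds with $\kt_{IC}$ in place of $\kh$. In particular, it holds for indirect inference.
\end{enumerate}
\end{theorem}

\begin{remark}
TY found that indirect inference helps under the UR model and hurts under the alternatives. Part (1) shows that this ordering holds, weakly, for any departure from OLS. Part (3) shows that the loss in the ME and EX models is of smaller order than $z_n$ under Assumption \ref{SM}. Bias correction therefore changes neither the rate nor the constant.
\end{remark}

\section{Error Probabilities Based on the Reverse Regression}

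By Theorem \ref{thm2}(1), no change of estimator can reduce the error probability of Theorem \ref{thm1}. A change of regression can. Let $X_0=0$ and define
\begin{equation}\label{ICR}
IC_1^R=\log\Big\{\min_{r}\frac1n\sum_{t=1}^n(X_{t-1}-rX_t)^2\Big\}+\frac{p_n}n
=IC_1-\log\Big(1+\frac{X_n^2}{\sum_{t=1}^nX_{t-1}^2}\Big).
\end{equation}
The second form holds because the forward and reverse regressions have the same uncentered $R^2$. Set $\kr=0$ if $IC_0\le IC_1^R$ and $\kr=1$ otherwise. Then $\kr\ge\kh$.

A selection rule $\kt$ has the two error probabilities
\[
e_0(\kt)=P\{\kt=1\mid k=0\},\qquad e_1(\kt)=P\{\kt=0\mid k=1\}.
\]
Call a sequence of rules \emph{eligible} if each rule is unchanged when the data are multiplied by a positive constant, and $\limsup p_n^{-1}\log e_0(\kt)\le-1/2$. An eligible rule may use the value of $\rho_n$. Put
\begin{equation}
\En=n\log\rho_n+\frac n2\log\Big\{1+\frac{(c_n-2p_n)_+^2}{4np_n}\Big\}.
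\end{equation}

\begin{theorem}\label{thm3}
Let the errors be Gaussian, $X_0=0$, $p_n\to\infty$ and $p_n/n\to0$. Let the alternative be the ME or the EX model.
\begin{enumerate}
\item[(1)] $\log e_0(\kh)\sim\log e_0(\kr)\sim-p_n/2$. In particular, both criteria are eligible.
\item[(2)] When $\log p_n=o(c_n)$,
\[
-\log e_1(\kh)\sim n\log\rho_n,\qquad -\log e_1(\kr)\sim\En,
\]
and every eligible rule satisfies $-\log e_1(\kt)\le\{1+o(1)\}\En$.
\item[(3)] When $c_n=o(p_n)$, we have $e_1(\kr)\sim e_1(\kh)$, and every eligible rule satisfies $e_1(\kt)\ge\{1+o(1)\}e_1(\kh)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Every sequence $(c_n,p_n)$ has a subsequence covered by (2) or (3). So the reverse criterion is always optimal in one of these two senses, although it does not use $\rho_n$. In case (2), the usual criterion attains $\En$ if and only if $\limsup c_n/p_n\le2$. Part (3) shows that no eligible rule can improve on the consistency boundary $p_n/\rho_n^{2n}\to0$.
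\end{remark}

\begin{remark}
For BIC, the leading terms of $-\log e_1$ are as follows.
\begin{center}\upshape
\begin{tabular}{l|cc}
\hline\hline
Model & Usual BIC & Reverse BIC (optimal)\\ \hline
ME, $c_n=n^\alpha$, $0<\alpha\le1/2$ & $n^\alpha$ & $n^{2\alpha}/(8\log n)$\\
ME, $c_n=n^\alpha$, $1/2<\alpha<1$ & $n^\alpha$ & $(\alpha-\frac12)\,n\log n$\\
EX, fixed $\rho$ & $n\log\rho$ & $\frac12\,n\log n$\\ \hline\hline
\end{tabular}
\end{center}
At equal penalties $e_0(\kr)\ge e_0(\kh)$, with the same exponent. If $c_n/p_n\to\infty$ and $\eps>0$, the reverse criterion with penalty $(1+\eps)p_n$ eventually has smaller errors of both kinds than the usual criterion with penalty $p_n$. Note that selecting $k=1$ rejects the unit root; it does not require the estimated root to exceed one.
\end{remark}

In the ME model the gain extends beyond Gaussian errors.

\begin{proposition}\label{prop}
Suppose that the data come from the ME model with $X_0=0$, that $E\exp(\eta u_1^2)<\infty$ for some $\eta>0$, and that $p_n=o(c_n)$. Then
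\[
e_1(\kr)\le C\exp\{-\min(c_n^2/p_n,\,n)/C\}.
\]
In particular, $-\log e_1(\kr)/(n\log\rho_n)\to\infty$.
\end{proposition}

\section{Comparison with Monte Carlo Evidence}

No new simulations are reported here. Table \ref{tab} uses the OLS frequencies in Tables 3 and 4 of TY, which are based on 10,000 replications with $X_0=0$. It includes all their designs with $3<c_n<7$. Their other designs have $c_n\le2$ or produce at most 15 errors. We compare the frequencies with (\ref{TY}), evaluated at $\varpi=p_n/\rho_n^{2n}$, and with $P\{\chi^2(1)\le z_n^2\}$.

\begin{table}[ht]
\caption{Probability (in Percent) of Selecting the UR Model when Data Come from an Explosive Model}\label{tab}
\begin{center}
\begin{tabular}{lc|ccc|ccc}
\hline\hline
 & & \multicolumn{3}{c|}{AIC} & \multicolumn{3}{c}{BIC}\\
Model & $n$ & Simulated & (\ref{TY}) & Thm.\ \ref{thm1} & Simulated & (\ref{TY}) & Thm.\ \ref{thm1}\\ \hline
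$c_n=n^{0.3}$ & 100 & 6.26 & 4.55 & 7.89 & 9.34 & 6.90 & 9.83\\
$c_n=n^{0.3}$ & 200 & 2.51 & 1.78 & 2.79 & 3.92 & 2.90 & 4.17\\
$c_n=n^{0.3}$ & 500 & 0.52 & 0.37 & 0.56 & 0.93 & 0.65 & 0.96\\
$\rho=1.01$ & 500 & 2.25 & 1.57 & 2.42 & 4.01 & 2.76 & 3.83\\
$\rho=1.05$ & 100 & 2.59 & 1.76 & 2.71 & 3.57 & 2.67 & 3.91\\ \hline\hline
\end{tabular}
\end{center}
\end{table}

Formula (\ref{TY}) is too small by a quarter to a third in every entry. Theorem \ref{thm1} is within 12\% of the simulated frequency in nine of the ten entries. The exception is AIC in the first row, where $c_n$ is smallest and $m_n$ is close to the cusp of $\Gamma$ at $m=1$.

\section{Conclusion}

This paper replaces the limit of the probability of missing an explosive root by an asymptotic equivalent, for both OLS and indirect inference. With a zero initial value, the standard criteria fail with probability of order $\sqrt{p_n}\rho_n^{-n}$. This is far from the best attainable rate once $c_n$ is large relative to a diverging penalty. Subtracting the single term in (\ref{ICR}) gives the optimal exponent. The optimality result is for Gaussian errors and a zero initial value. Exact rates for serially dependent errors, and for errors outside Assumption \ref{SM}, are not obtained here.

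\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}
\numberwithin{equation}{subsection}

We take $\sigma=1$, drop the subscript $n$ from $\rho,c,p,q,m,\kappa$, and put $\delta=\rho-1=c/n$. Inequalities are asserted for large $n$, and the constants $C$ do not depend on $\eps$. With sums over $1\le t\le n$, let
\[
S=\sum X_{t-1}^2,\quad U=\sum u_t^2,\quad M=\sum X_{t-1}u_t,\quad R=\sum(X_t-X_{t-1})^2,
\]
and $N=\sum X_{t-1}(X_t-X_{t-1})=\delta S+M$. We write $\|\cdot\|_r$ for the $L^r$ norm.

\subsection{Proof of Theorem \ref{thm1}}

Put $s_n=\rho^nv_n$, so that $Y_n=X_n/s_n$. Since $\rho^{2n}\ge(1+c)^2$, $(\rho^2-1)v_n^2=1+(\rho^2-1)\kappa-\rho^{-2n}$ and $q\ge p$, we have
\begin{equation}\label{scales}
s_n^2/n\to\infty,\qquad z_n^2\sim\Gamma(m,\rho)\,mn/s_n^2,\qquad mc\ge1/C .
\end{equation}

\paragraph{Step 1. The selection event.}
Because $n\widehat\sigma_1^2=R-N^2/S=U-M^2/S$,
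\begin{equation}\label{event0}
\kh=0\iff N^2\le(q/n)(SU-M^2).
\end{equation}
This also holds when $S=0$. Define
\[
L=\sum_{t=1}^n\rho^{t-n}u_t,\qquad Z=\sum_{t=1}^n\rho^{-t}u_t,\qquad D=\sum_{1\le t<j\le n}\rho^{t-j}u_tu_j .
\]
The terms of each sum are orthogonal, so
\begin{equation}\label{LZD}
\|L\|_2+\|Z\|_2\le C\sqrt{n/c},\qquad\|D\|_2\le Cn/\sqrt c .
\end{equation}
Solving the recursion backwards gives $X_t=\rho^{t-n}X_n-\sum_{j=t+1}^n\rho^{t-j}u_j$. Hence
\[
X_0=\rho^{-n}X_n-Z,\qquad W:=\sum X_tu_t=LX_n-D .
\]
The recursion also gives $\rho M=W-U$ and $(\rho^2-1)S=X_n^2-X_0^2+U-2W$. It follows that
\[
\rho(\rho+1)N=\rho(X_n^2-X_0^2)-U-\delta W=\rho'X_n^2-AX_n-B,
\]
where
\[
\rho'=\rho(1-\rho^{-2n}),\qquad A=\delta L-2\rho^{1-n}Z,\qquad B=U-\delta D+\rho Z^2 .
\]
The Cauchy--Schwarz inequality at each lag gives $|D|\le U/\delta$, so $B\ge0$.

For any $\nu>0$, put $y=X_n/\sqrt\nu$, $F=\rho(\rho+1)N/\nu$ and $\Psi=\rho^2(\rho^2-1)(SU-M^2)/\nu^2$. Substituting for $N$, $S$ and $M$ yields
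\begin{align}
F&=\rho'y^2-Ay/\sqrt\nu-B/\nu,\label{F}\\
\Psi&=\{\rho^2U(X_n^2-X_0^2)+U^2-2UW-(\rho^2-1)W^2\}/\nu^2,\label{Psi}
\end{align}
and (\ref{event0}) becomes
\begin{equation}\label{event}
\kh=0\iff|F|\le\sqrt{m\Psi}.
\end{equation}

\paragraph{Step 2. Proof of part (1).}
The law of $Y$ has no atoms. In the non-normal case this follows from the theorem of L\'evy (1931): a convergent series of independent variables has no atoms if the product of the largest atoms of its terms is zero.

Take $\nu=n$. By (\ref{scales}), $|y|\to\infty$ in probability. By (\ref{LZD}) and $U/n\to1$, we get $F=\{1+o_p(1)\}\rho y^2$ and $\Psi=\{1+o_p(1)\}\rho^2y^2$. So, outside an event of vanishing probability, (\ref{event}) reads
\[
\{1+o_p(1)\}Y_n^2\le z_n^2/\Gamma(m,\rho).
\]
Pass to a subsequence with $z_n\to z\in[0,\infty]$. If $z=0$, the probability of this event tends to zero. If $z>0$, then $m\to\infty$ by (\ref{scales}), so $\Gamma(m,\rho)\to1$ and the probability tends to $P(|Y|\le z)$. This proves (1).

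Part (3) follows from (2) along subsequences with $z=0$, and from (1) along the others. It remains to prove (2). We condition so that the coefficients in (\ref{F}) are nearly fixed while $X_n$ still obeys a local limit theorem.

\paragraph{Step 3. A conditional local limit theorem.}
Here indices range over $-\kappa<t\le n$. Write $Y_n=\sum a_tu_t/v_n$, with $a_t=1$ for $t\le0$ and $a_t=\rho^{-t}$ for $t\ge1$. We make the following choices.
\begin{itemize}
\item In the ME model, $\G$ is the $\sigma$-field generated by the variables $u_t1\{|u_t|>K\}$, $r=r'=2$ and $T=\theta s_n$. The constants $K$ and $\theta$ are fixed below.
\item In the EX model, $\G$ is generated by $u_7,\dots,u_n$, $r=1$, $r'=\infty$ and $T=ns_n$.
\end{itemize}
By (\ref{scales}), $s_nz_n\ge\delta^{-1/2}/C$, so $Tz_n\to\infty$ in both cases. Given $\G$, the $u_t$ are independent. A bar denotes conditional expectation given $\G$. For $i=1,2,3$, let $\G_i$ be generated by $\G$ and the $u_t$ with $t\not\equiv i\pmod3$. Let $\Phi_i$ be the conditional characteristic function of $\sum_{t\equiv i}a_t(u_t-\bar u_t)/v_n$ given $\G$.

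We claim that $\bar Y_n$ has a weak limit $\bar Y$ and that, for a nonrandom integrable characteristic function $\Phi$,
\begin{equation}\label{fourier}
\Lambda:=\sum_{i=1}^3\int_{-T}^T|\Phi_i|\ \text{ satisfies }\ \|\Lambda\|_{r'}\le C,\qquad
\Lambda_0:=\int_{-T}^T|\Phi_1\Phi_2\Phi_3-\Phi|=o_p(1).
\end{equation}

\emph{The ME model.} Let $\varphi$ be the characteristic function of $u_1$, let $\varphi_K$ be that of $u_1$ given $|u_1|\le K$, and put $\pi_K=P(|u_1|\le K)$. Choose $K$ so that this conditional law is nondegenerate. In case (ii), choose it also so that $\limsup_{|\xi|\to\infty}|\varphi_K(\xi)|<1$. This is possible because $|\varphi_K|\le(|\varphi|+1-\pi_K)/\pi_K$. With $\psi=1-\pi_K+\pi_K|\varphi_K|^2$ and $w=|\xi|/v_n$,
\[
E|\Phi_i(\xi)|^2=\prod_{t\equiv i}\psi(a_tw).
\]
Choose $\theta>0$ so that $\psi(x)\le e^{-x^2/C}$ for $|x|\le2\theta$. The weights $a_t$ are monotone and at most one, so $\sum_{t\equiv i}a_t^2\ge v_n^2/3-1$. Therefore
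\begin{equation}\label{gauss}
\|\Phi_i(\xi)\|_2\le e^{-\xi^2/C}\qquad\text{when }w\le2\theta .
\end{equation}
The remaining frequencies have $2\theta<w\le\theta\rho^n$. We show that the integral of $\|\Phi_i(\xi)\|_2$ over them tends to zero.

In case (i), at least $(\log2)/\delta-1$ consecutive indices satisfy $\theta\le a_tw\le2\theta$. The integral is thus at most
\[
Cv_n\rho^ne^{-1/(C\delta)}\le Cv_n\exp\{c-n/(Cc)\}.
\]
This tends to zero because $c=o(\sqrt n)$ and $v_n$ grows at most polynomially.

In case (ii), the conditional law is nonlattice, so $\sup_{|x|\ge\theta}\psi(x)<1$. At least $\kappa+\delta^{-1}\log(w/\theta)-1$ consecutive indices satisfy $a_tw\ge\theta$. Since $v_n^2\le\kappa+1/\delta$, the integral is at most
\[
Cv_ne^{-\kappa/C}\int_{2\theta}^\infty(w/\theta)^{-1/(C\delta)}\,dw\le Cv_ne^{-v_n^2/C}\to0 .
\]

Minkowski's inequality now gives $\|\Lambda\|_2\le C$. By Chebyshev's inequality, the conditional variance of $Y_n$ converges in probability to $\varsigma^2=\pi_K\mathrm{Var}(u_1\mid|u_1|\le K)>0$. The summands of $Y_n-\bar Y_n$ are bounded by $2K/v_n\to0$. Hence $\Phi_1\Phi_2\Phi_3(\xi)\to\Phi(\xi)=e^{-\varsigma^2\xi^2/2}$ in probability for each $\xi$. Together with (\ref{gauss}) and the bound on the remaining frequencies, this gives $E\Lambda_0\to0$. The $\bar u_t$ are iid, so $\bar Y_n\Rightarrow\mathcal N(0,1-\varsigma^2)$.

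\emph{The EX model.} Now $\Phi_i(\xi)=\prod_{t\le6,\,t\equiv i}\varphi(a_t\xi/v_n)$ is nonrandom and contains the factors with $t=i$ and $t=i+3$. A bounded density is square integrable, so $\varphi\in L^2(\mathbb R)$.

If $\kappa$ is constant, each factor converges boundedly, pointwise and in $L^2(\mathbb R)$. Thus each $\Phi_i$ and their product converge in $L^1(\mathbb R)$. Also, $\bar Y_n$ converges in mean square.

If $\kappa\to\infty$, then $v_n^2\sim\kappa$ and $\bar Y_n\Rightarrow0$. Since $|\varphi(x)|\le e^{-\min(x^2,1)/C}$, we have $|\Phi_i(\xi)|\le e^{-\xi^2/C}$ for $|\xi|\le v_n$. The Cauchy--Schwarz inequality for the two factors above gives $\int_{|\xi|>v_n}|\Phi_i|\le Cv_ne^{-\kappa/C}\to0$. The central limit theorem then gives (\ref{fourier}) with $\Phi(\xi)=e^{-\xi^2/2}$. The claim is proved.

\emph{Consequences.} Let $g$ be the density corresponding to $\Phi$. It is bounded and uniformly continuous. The conditional characteristic function of $Y_n-\bar Y_n$ converges to $\Phi$, so $Y$ has the continuous density $f_Y(x)=Eg(x-\bar Y)$, and
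\begin{equation}\label{fY}
Eg(-\bar Y_n)\to f_Y(0).
\end{equation}
We use the standard smoothing by Selberg's functions (Vaaler, 1985). For each bounded interval $I$ there are continuous integrable functions $h_-\le1_I\le h_+$ with $\int|h_\pm-1_I|=2\pi/T$ whose Fourier transforms vanish outside $[-T,T]$. These transforms are bounded by $|I|+2\pi/T$. Applying Fourier inversion to the conditional expectations of $h_\pm(Y_n)$ gives
\begin{gather}
P(Y_n\in I\mid\G_i)\le\Lambda\,(|I|+1/T),\label{conc}\\
\Big|P(Y_n\in I\mid\G)-\int_Ig(x-\bar Y_n)\,dx\Big|\le\Lambda_0\,(|I|+1/T)+C/T.\label{llt}
\end{gather}
The endpoints of $I$ may be $\G_i$-measurable in (\ref{conc}) and $\G$-measurable in (\ref{llt}).

\paragraph{Step 4. Freezing the coefficients.}
From now on $z_n\to0$. Passing to a subsequence, we assume $m\to m_\infty\in[0,\infty]$. Take $\nu=\max(n,\bar U)$ and define the $\G$-measurable quantities
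\[
\zeta=\sqrt{\nu/n},\qquad\alpha=\bar A/\sqrt\nu,\qquad\beta=\bar B/\nu\ge0,\qquad\chi=\sqrt c\,\zeta\,1\{\beta<1/4\}.
\]
Let $\Theta$ be the sum of the absolute values of the six variables
\begin{equation}\label{six}
\frac L{\sqrt n},\quad\frac Z{\sqrt n},\quad\frac Dn,\quad\frac{U-\bar U}n,\quad\frac{\sqrt c\,(A-\bar A)}{\sqrt n},\quad\frac{\sqrt c\,(B-\bar B)}n .
\end{equation}
We first show that
\begin{equation}\label{small}
\|\zeta-1\|_r+\|\Theta\|_r+\|\chi\|_r\to0 .
\end{equation}
For the first term, $E(\zeta-1)^2\le E|U/n-1|\to0$.

For the second, (\ref{LZD}) handles the first three variables in (\ref{six}). Write $B=B_d+B_o$, where $B_d=\sum_{t=1}^n(1+\rho^{1-2t})u_t^2$ and $B_o$ contains the off-diagonal terms. Orthogonality gives
\begin{equation}\label{AB}
\sqrt{c/n}\,\|A\|_2\le C(\delta+\rho^{-n}),\qquad\sqrt c\,\|B_o\|_2/n\le C(\delta+c^{-1/2}).
\end{equation}
In the ME model both bounds tend to zero. Moreover, $U-\bar U$ and $B_d-\bar B_d$ are sums of $n$ independent, centered, bounded variables, so their $L^2$ norms are $O(\sqrt n)=o(n/\sqrt c)$. In the EX model, only terms containing one of $u_1,\dots,u_6$ contribute to the last three variables in (\ref{six}). The absolute values of their coefficients sum to $O(1)$ in $U$ and $B$, and to $O(\rho^{-n})$ in $A$. So $\|\Theta\|_r\to0$ in both models.

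For the third term, note that $\bar B\ge\bar U-|\bar B_o|$. If $\bar U<n/2$, then $\zeta=1$. If $\bar U\ge n/2$ and $\beta<1/4$, then $|\bar B_o|>\nu/4$. Thus
\[
\chi\le\sqrt c\,1\{\bar U<n/2\}+4\sqrt c\,\frac{|\bar B_o|}n\,1\{4|\bar B_o|>n\}.
\]
Apart from at most six terms, $\bar U$ is a sum of iid nonnegative variables with mean one. So $P(\bar U<n/2)\le Ce^{-n/C}$ by Chernoff's bound. By (\ref{AB}), the last term has vanishing $L^2$ norm in the ME model. In the EX model its mean is at most $16\sqrt c\,EB_o^2/n^2=O(n^{-1/2})$. This proves (\ref{small}).

By (\ref{LZD}), $A/\sqrt n\to0$ and $B/n\to1$ in $L^1$. So there are constants $\eta_n\to0$ such that
\[
\Omega_n=\{|\alpha|+|\beta-1|+|\bar U/n-1|\le\eta_n\}\in\G
\]
has probability tending to one. Put
\[
F_0(x)=\rho'x^2-\alpha x-\beta,\qquad V(\mu)=\{x:F_0(x)^2\le\mu(\rho^2x^2+1)\},\qquad\vartheta=\Theta/\zeta .
\]
The definitions and $c^{-1/2}\le C\sqrt m$ give
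\begin{equation}\label{rem}
\begin{gathered}
|F-F_0(y)|\le C\sqrt m\,\vartheta(1+|y|),\qquad|U-\bar U|/\nu\le\vartheta,\\
|W|/\nu\le\vartheta(1+|y|),\qquad|X_0|/\sqrt\nu\le\rho^{-n}|y|+\vartheta .
\end{gathered}
\end{equation}
These bounds have two consequences. First, $\bar U\le\nu$ and (\ref{Psi}) give $\Psi\le C(1+\vartheta)^2(1+|y|)^2$. So each of the events $\{\kh=0\}$ and $\{y\in V(2m)\}$ implies
\begin{equation}\label{P1}
|F_0(y)|\le C\sqrt m\,(1+\vartheta)(1+|y|).
\end{equation}
Second, fix a small $\eps>0$. On $\Omega_n\cap\{\Theta\le\eps\}$ we have $|\Psi-\rho^2y^2-1|\le C\eps(1+y^2)$. On this event, therefore,
\begin{equation}\label{P2}
y\in V((1-C\eps)m)\ \Longrightarrow\ \kh=0\ \Longrightarrow\ y\in V((1+C\eps)m).
\end{equation}

\paragraph{Step 5. The exceptional samples.}
Since $z_n$ may be exponentially small, it is not enough that $\Omega_n\cap\{\Theta\le\eps\}$ has probability tending to one. We prove that
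\begin{equation}\label{bad}
P\big(\text{(\ref{P1}) holds and }\Omega_n\cap\{\Theta\le\eps\}\text{ fails}\big)=o(z_n).
\end{equation}
As $\beta\ge0$, $F_0$ has real roots $x_-\le0\le x_+$ with $x_-x_+=-\beta/\rho'$. The distance from $y$ to the farther root is at least $\max(|y|,\sqrt{\beta/\rho'})$. If $|y|\ge1$ or $\beta\ge1/4$, this is at least $(1+|y|)/C$, and (\ref{P1}) places $y$ within $C\sqrt m(1+\vartheta)$ of the nearer root. Otherwise $|y|<1$ and $\beta<1/4$. Now use $Y_n=y\zeta\sqrt n/s_n$ and (\ref{scales}). We find that (\ref{P1}) places $Y_n$ in one of three intervals with $\G$-measurable centers and common length
\begin{equation}\label{length}
Cz_n(\zeta+\Theta+\chi).
\end{equation}

Let $E_i=E(\,\cdot\mid\G_i)$. These operators commute, by conditional independence. Each variable $\Pi$ in (\ref{six}) is a $\G$-measurable variable plus a polynomial of degree at most two in the $u_t$. Every such monomial omits one of the three residue classes, so $(1-E_1)(1-E_2)(1-E_3)\Pi=0$. Equivalently,
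\[
\Pi=E_1\Pi+E_2(1-E_1)\Pi+E_3(1-E_2)(1-E_1)\Pi .
\]
The $i$th term is $\G_i$-measurable and has $L^r$ norm at most $4\|\Pi\|_r$. Hence $\Theta\le\Theta_1+\Theta_2+\Theta_3$, where $\Theta_i\ge0$ is $\G_i$-measurable and $\|\Theta_i\|_r\to0$.

On the event in (\ref{bad}), choose $i$ with $\Theta_i$ largest, so that $\Theta\le3\Theta_i$. Then the event $\mathcal B_i=\Omega_n^c\cup\{3\Theta_i>\eps\}\in\G_i$ occurs. Also, $Y_n$ lies in one of the three intervals with $3\Theta_i$ in place of $\Theta$ in (\ref{length}), and these intervals are $\G_i$-measurable. By (\ref{conc}), $1/T\le z_n$ and H\"older's inequality, the probability in (\ref{bad}) is at most
\[
Cz_n\sum_{i=1}^3E\{\Lambda(\zeta+\Theta_i+\chi)1_{\mathcal B_i}\}
\le Cz_n\|\Lambda\|_{r'}\sum_{i=1}^3\big\{P(\mathcal B_i)^{1/r}+\|\zeta-1\|_r+\|\Theta_i\|_r+\|\chi\|_r\big\}.
\]
This is $o(z_n)$ by (\ref{fourier}) and (\ref{small}).

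\paragraph{Step 6. The main term.}
Fix $\tau\in[1/2,2]$, and put $\mu=\tau m$ and $\mu_\infty=\tau m_\infty$. The set $V(\mu)$ is defined by a quartic inequality, so it consists of at most two intervals. On $\Omega_n$ it lies within $C(1+\sqrt m)$ of the origin. Its length satisfies, uniformly on $\Omega_n$,
\begin{equation}\label{vol}
|V(\mu)|\sim2\sqrt{\mu\,\Gamma(\mu_\infty,\rho_\infty)} .
\end{equation}
To check this, let $\alpha\to0$ and $\beta\to1$ along arbitrary sequences.
\begin{itemize}
\item If $\mu_\infty=0$, the set shrinks to the points $\pm\rho_\infty^{-1/2}$. There $|F_0'|\to2\sqrt{\rho_\infty}$ and $\rho^2x^2+1\to1+\rho_\infty$. So each point contributes a length asymptotic to $\sqrt{\mu(1+1/\rho_\infty)}$.
\item If $\mu_\infty=\infty$, the indicator of $V(\mu)/\sqrt\mu$ converges almost everywhere to that of $[-1,1]$, and dominated convergence applies.
\item Otherwise, dominated convergence reduces the problem to the set of $x$ for which $w=\rho_\infty x^2$ satisfies $w^2-(2+\mu_\infty\rho_\infty)w+1-\mu_\infty\le0$. Let $w_1<w_2$ be the roots. The length of this set is $2\rho_\infty^{-1/2}\{\sqrt{w_2}-\sqrt{(w_1)_+}\}$, and $w_1\ge0$ exactly when $\mu_\infty\le1$. Squaring gives the two branches of (\ref{Gamma}).
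\end{itemize}

Put $\ell_\tau=\{\tau\Gamma(\tau m_\infty,\rho_\infty)/\Gamma(m_\infty,\rho_\infty)\}^{1/2}$. On $\Omega_n$, the event $y\in V(\tau m)$ says that $Y_n$ lies in a union of at most two $\G$-measurable intervals. By (\ref{scales}) and (\ref{vol}), they shrink uniformly to the origin and have total length $\{2\ell_\tau+o(1)\}z_n$. Since $Tz_n\to\infty$, (\ref{llt}) gives
\[
z_n^{-1}P\{\Omega_n,\ y\in V(\tau m)\mid\G\}=2\ell_\tau\,g(-\bar Y_n)+o_p(1).
\]
By (\ref{conc}), the left side is at most $C\Lambda$, so it is uniformly integrable. Taking expectations and using (\ref{fY}),
\[
z_n^{-1}P\{\Omega_n,\ y\in V(\tau m)\}\to2\ell_\tau f_Y(0).
\]
By (\ref{P1}), (\ref{P2}) and (\ref{bad}), every limit point of $P(\kh=0)/z_n$ lies between $2\ell_{1-C\eps}f_Y(0)$ and $2\ell_{1+C\eps}f_Y(0)$. Letting $\eps\to0$ proves (2). \hfill$\square$

\subsection{Proof of Theorem \ref{thm2}}

\paragraph{Parts (1) and (3).}
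Replacing $\widehat\rho$ by $\widetilde\rho$ adds $(\widetilde\rho-\widehat\rho)^2S$ to the residual sum of squares. This proves (1) and shows that
\[
\kt_{IC}=0\iff N^2\le(q/n)(SU-M^2)+e^{p/n}(\widetilde\rho-\widehat\rho)^2S^2 .
\]
Under the conditions of (3), the last term is at most $C(S/n)^2$. Moreover, $S/n=(N-M)/c\le(|N|+U+|W|)/c$. Hence
\[
|F|\le\sqrt{m\Psi}\ \Longrightarrow\ \kt_{IC}=0\ \Longrightarrow\ \Big(1-\frac Cc\Big)|F|\le\sqrt{m\Psi}+\frac{C(U+|W|)}{c\,\nu}.
\]
In Step 2 above, the additional term is $o_p(y^2)$, so that step is unchanged. In Step 4, by (\ref{scales}) and (\ref{rem}), it is at most $Cc^{-1/2}\sqrt m(1+\vartheta)(1+|y|)$. So (\ref{P1}) and (\ref{P2}) hold for $\kt_{IC}$. Steps 5 and 6 use no other property of the rule, and (3) follows.

\paragraph{Part (2).}
Here the errors are standard normal, $X_0=0$, and $b_n(\rho)-\rho=E_\rho(M/S)$. Let $J$ be the lower shift matrix of order $n-1$ and put $H=I-\rho J$. Then $S=|H^{-1}(u_1,\dots,u_{n-1})'|^2$, and
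\[
|M|/S\le\sqrt{U/S}\le(1+|\rho|)\Big(U\Big/\sum_{t<n}u_t^2\Big)^{1/2}.
\]
The right side is integrable, so $b_n$ is finite and continuous. The map $X_t\mapsto(-1)^tX_t$ shows that $b_n$ is odd, so we may take $\rho\ge0$.

Let $0\le\rho\le1$. The singular values of $I-J$ are $2\sin\{(2j-1)\pi/(4n-2)\}\le\pi j/n$, for $1\le j<n$. So the $j$th smallest singular value of $H$ is at most $\pi j/n+1-\rho$, and $S$ is at least $(\pi j/n+1-\rho)^{-2}$ times a $\chi^2(j)$ variable. Taking $j=\lceil3+n(1-\rho)/2\rceil$ gives
\begin{equation}\label{invS}
E_\rho S^{-1}\le C\{1+n(1-\rho)\}/n^2 .
\end{equation}
Gaussian integration by parts, applied with $S+\eps$ in place of $S$ and followed by $\eps\to0$, gives
\[
E_\rho(M/S)=-2E_\rho\Big(S^{-2}\sum_{1\le t\le j<n}\rho^{j-t}X_{t-1}X_j\Big).
\]
By the Cauchy--Schwarz inequality at each lag, the double sum is at most $S\min\{n,1/(1-\rho)\}$ in absolute value. With (\ref{invS}), this yields $|b_n(\rho)-\rho|\le C/n$.

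Let $\rho\ge1$. Since $\det H=1$, we have $E_\rho e^{-sS}=\Delta^{-1/2}$ for $s>0$, where $\Delta=\det(HH'+2sI)$. By the Cauchy--Binet formula, $\Delta$ is a sum of squared minors of $H$, each multiplied by a power of $2s$. Since $H=\mathrm{diag}(\rho^j)(I-J)\mathrm{diag}(\rho^{-j})$, each minor is a monomial in $\rho$, and its degree lies between $0$ and $n-1$. Hence $0\le\partial_\rho\Delta\le2n\Delta$. As $M$ is the score for $\rho$,
\[
|E_\rho(Me^{-sS})|=|\partial_\rho\Delta^{-1/2}|\le nE_\rho e^{-sS}\le nE_1e^{-sS}.
\]
Integrating over $s>0$ and using (\ref{invS}) gives $|b_n(\rho)-\rho|\le nE_1S^{-1}\le C/n$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm3}}

\paragraph{Step 1. Likelihood ratios.}
Let $P_\rho$ be the law of the data with root $\rho$. Since $2N=X_n^2-R$,
\begin{equation}\label{Q}
Q_\rho:=\sum(X_t-\rho X_{t-1})^2=\rho R+(\rho-1)^2S-(\rho-1)X_n^2 .
\end{equation}
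The density of the data is $(2\pi)^{-n/2}e^{-Q_\rho/2}$. Integrating out the radius shows that, on scale-invariant events,
\begin{equation}\label{LR}
dP_\rho/dP_1=(R/Q_\rho)^{n/2}.
\end{equation}
Put $\gamma=1-e^{-p/n}\sim p/n$, $S_+=S+X_n^2$ and $a=1+X_n^2/R$. The reverse regression with coefficient $1-d$ has sum of squares
\[
G(d)=R-daR+d^2S_+,
\]
and $Q_\rho=\rho^2G(1-1/\rho)$. The minimum of $G$ is attained at $\widehat d=aR/(2S_+)$. Therefore
\begin{equation}\label{accR}
\kr=0\iff a^2R\le4\gamma S_+ .
\end{equation}

Fix a small $\eps>0$. For a sequence $\theta\to0$ with $n\theta\to\infty$, define
\[
\mathcal H_\theta=\{|2\theta S/R-1|\le\eps,\ X_n^2\le\eps R\}.
\]
Under $P_{1-\theta}$ we have $EX_n^2\le1/\theta=o(n)$ and $EM^2\le n/\theta=o(n^2)$. The identities $(2\theta-\theta^2)S=U+2(1-\theta)M-X_n^2$ and $R=U-2\theta M+\theta^2S$ then give $2\theta S/n\to1$ and $R/n\to1$ in probability. So $P_{1-\theta}(\mathcal H_\theta)\to1$. On $\mathcal H_\theta$, (\ref{Q}) gives $Q_{1-\theta}/R\ge1-(1+\eps)\theta/2$. By (\ref{LR}),
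\begin{equation}\label{H}
P_1(\mathcal H_\theta)\ge\exp\{-(1+2\eps)n\theta/4\}.
\end{equation}

\paragraph{Step 2. Proof of part (1).}
As $e_0(\kh)\le e_0(\kr)$, it suffices to bound the former from below and the latter from above.

Take $\theta=2(1+\eps)^2(1-\eps)^{-2}p/n$. On $\mathcal H_\theta$,
\[
\frac{N^2}{SR}\ge\frac{(1-\eps)^2R}{4S}\ge\frac{(1+\eps)p}{n}>\gamma,
\]
which means that $\kh=1$. So (\ref{H}) gives $\log e_0(\kh)\ge-(1+C\eps)p/2$.

For the upper bound, let $\omega$ be one coordinate of a uniform point on the unit sphere of $\mathbb R^n$. Its density is at most $C\sqrt n$, and $P(|\omega|>x)\le2e^{-nx^2/2}$. Under $P_\rho$, the variable $X_n/\sqrt{Q_\rho}$ has the law of $\rho^n(\sum_{t=1}^n\rho^{-2t})^{1/2}\omega$. In particular, $P_1(a>1+p)\le2e^{-p/2}$.

Cover $[1,1+p]$ by $O(\eps^{-1}\log p)$ intervals $[a_*,(1+\eps)a_*]$ with $1\le a_*\le1+p$. For one such interval, let $\mathcal A$ be the event that $\kr=1$ and $a$ lies in the interval. Put $d_*=2\gamma/a_*$ and $\rho_*=1/(1-d_*)$. On $\mathcal A$, (\ref{accR}) gives
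\[
\frac12\le1-d_*a\le\frac{G(d_*)}R\le1-d_*a+\frac{d_*^2a^2}{4\gamma}
=1-\gamma+\gamma\Big(\frac a{a_*}-1\Big)^2\le1-(1-\eps^2)\gamma .
\]
The lower bound implies $X_n^2\le4a_*Q_{\rho_*}$ on $\mathcal A$. Since $\sum_{t=1}^n\rho_*^{-2t}\ge n/\{C(1+nd_*)\}$, the bound on the density of $\omega$ gives
\[
P_{\rho_*}(\mathcal A)\le C\rho_*^{-n}\sqrt{a_*(1+nd_*)}\le C\rho_*^{-n}\sqrt p .
\]
The upper bound and (\ref{LR}) then give $P_1(\mathcal A)\le C\sqrt p\,e^{-(1-\eps^2)n\gamma/2}$. Summing over the intervals, and letting $n\to\infty$ and then $\eps\to0$, proves (1).

\paragraph{Step 3. The exponents of the two criteria.}
Gaussian errors satisfy Assumption \ref{SM}. By Theorem \ref{thm1}(3), $e_1(\kh)$ lies between two constant multiples of $\min(1,\sqrt p\,\rho^{-n})$. This gives the first assertion of (2).

Put $d=1-1/\rho$. We show that
\begin{equation}\label{upper}
e_1(\kr)\le C\sqrt p\,\rho^{-n}\Big\{1+\frac{(d-2\gamma)_+^2}{4\gamma}\Big\}^{-n/2}.
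\end{equation}
For $d\le2\gamma$ this follows from $\kr\ge\kh$. Let $d>2\gamma$. When $\kr=0$, (\ref{accR}) and $a\ge1$ give $R\le4\gamma S_+$ and $\widehat d\le2\gamma$. Hence
\[
G(2\gamma)\le(1-2\gamma)R+4\gamma^2S_+\le4\gamma S_+,\qquad G(d)-G(2\gamma)\ge(d-2\gamma)^2S_+ .
\]
With $\rho_\circ=1/(1-2\gamma)$, (\ref{LR}) now yields
\[
P_\rho(\kr=0)\le(\rho_\circ/\rho)^n\Big\{1+\frac{(d-2\gamma)^2}{4\gamma}\Big\}^{-n/2}P_{\rho_\circ}(\kr=0).
\]
The sequence $\rho_\circ$ is mildly explosive, because $n(\rho_\circ-1)\sim2p$. So $P_{\rho_\circ}(\kr=0)\le P_{\rho_\circ}(\kh=0)\le C\sqrt p\,\rho_\circ^{-n}$ by Theorem \ref{thm1}. This proves (\ref{upper}).

Assume $\log p=o(c)$. Pass to a subsequence on which $c/p$ converges in $[0,\infty]$, and put $\lambda=\min(c,2p)$ and $x=c^2/(4np)$. If the limit is finite, then $\rho\to1$ and
\begin{equation}\label{E1}
\En\sim c+\frac{(c-2p)_+^2}{8p}=\frac{(c+\lambda)^2}{4\lambda}.
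\end{equation}
If it is infinite, then $x/\delta\to\infty$ and
\begin{equation}\label{E2}
\En\sim\frac n2\log(1+x),\qquad p=o(\En).
\end{equation}
In the first case $nd\sim c$ and $n\gamma\sim p$. In the second, $(d-2\gamma)^2/(4\gamma)\sim x/\rho^2$, and either $\rho\to1$ or $x\to\infty$. In both cases (\ref{upper}) gives $-\log e_1(\kr)\ge\{1+o(1)\}\En$.

\paragraph{Step 4. The bound for eligible rules.}
Let $\kt$ be eligible and take $\theta=(1-3\eps)\lambda/n$. By (\ref{H}) and $\lambda\le2p$,
\[
P_1(\mathcal H_\theta)\ge e^{-(1-\eps)\lambda/4}\ge2e_0(\kt).
\]
So $P_1(\mathcal H_\theta,\ \kt=0)\ge e^{-\lambda/4}/2$. On $\mathcal H_\theta$, (\ref{Q}) gives $Q_\rho/R\le1+\delta+(1+\eps)\delta^2/(2\theta)$. By (\ref{LR}),
\[
-\log e_1(\kt)\le\log2+\frac\lambda4+\frac n2\log\Big\{1+\delta+(1+C\eps)\frac{c^2}{2n\lambda}\Big\}.
\]
In case (\ref{E1}), the inequality $\log(1+t)\le t$ bounds the right side by $\log2+(1+C\eps)(c+\lambda)^2/(4\lambda)$. In case (\ref{E2}) we have $\lambda=2p$ and $\delta=o(x)$, so by concavity the logarithm is at most $(1+C\eps)\log(1+x)$. In both cases $-\log e_1(\kt)\le(1+C\eps)\En$. As $\eps$ is arbitrary and $\kr$ is eligible, (2) follows.

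\paragraph{Step 5. Proof of part (3).}
Let $\mathcal A'$ be the event that the usual criterion with penalty $(1-\eps)p$ selects the UR model. Since $Q_\rho\ge n\widehat\sigma_1^2$, the ratio (\ref{LR}) is at most $e^{(1-\eps)p/2}$ on $\mathcal A'$. For an eligible rule,
\[
e_1(\kt)\ge P_\rho(\mathcal A')-e^{(1-\eps)p/2}e_0(\kt)\ge P_\rho(\mathcal A')-e^{-\eps p/4}.
\]
Because $c=o(p)$, we have $m\to\infty$ and $\Gamma\to1$ for both penalties. Theorem \ref{thm1}(3) and the concavity of $z\mapsto P(|Y|\le z)$ give $P_\rho(\mathcal A')\ge\{\sqrt{1-\eps}+o(1)\}e_1(\kh)$. Also $e_1(\kh)\ge e^{-c}/C$, so $e^{-\eps p/4}=o(e_1(\kh))$. Letting $\eps\to0$ gives $e_1(\kt)\ge\{1+o(1)\}e_1(\kh)$. Applying this to $\kr$ and using $\kr\ge\kh$ completes the proof. \hfill$\square$

\subsection{Proof of Proposition \ref{prop}}

Since $P(U<n/2)\le e^{-n/C}$, it suffices to consider the event $\{\kr=0,\ U\ge n/2\}$. The algebraic relations (\ref{Q}) and (\ref{accR}) hold for any error law. On this event they give $R+X_n^2\le4\gamma S_+$ and $U=Q_\rho\le C(\gamma+\delta^2)S_+$.

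Write $X_t=\rho^{t-n}X_n-(\mathsf Ku)_t$, where $u=(u_1,\dots,u_n)'$ and $\mathsf K_{tj}=\rho^{t-j}1\{j>t\}$. Because $\gamma/\delta\le p/c\to0$, we have $\sum_t\rho^{2(t-n)}X_n^2\le C\gamma S_+/\delta=o(S_+)$. Therefore
\[
|\mathsf Ku|^2\ge S_+/2\ge\frac n{C(\gamma+\delta^2)}.
\]
The operator norm of $\mathsf K$ is at most $1/\delta$. Its Frobenius norm satisfies $\|\mathsf K\|_F^2\le n/\delta=o\{n/(\gamma+\delta^2)\}$. For independent, centered, sub-Gaussian coordinates of unit variance, Theorem 2.1 of Rudelson and Vershynin (2013) gives
\[
P(|\mathsf Ku|>\|\mathsf K\|_F+t)\le2\exp\{-t^2/(C\|\mathsf K\|_{op}^2)\}.
\]
So the event has probability at most $2\exp[-n\delta^2/\{C(\gamma+\delta^2)\}]$. Since $\gamma\le p/n$, the bound follows. \hfill$\square$

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Anderson, T. W. (1959). On asymptotic distributions of estimates of parameters of stochastic difference equations. \emph{Annals of Mathematical Statistics} 30, 676--687.
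\item Bercu, B. (2001). On large deviations in the Gaussian autoregressive process: stable, unstable and explosive cases. \emph{Bernoulli} 7, 299--316.
\item Bercu, B., Coutin, L. and Savy, N. (2012). Sharp large deviations for the non-stationary Ornstein--Uhlenbeck process. \emph{Stochastic Processes and their Applications} 122, 3393--3424.
\item Boucheron, S. and Gassiat, E. (2006). Error exponents for AR order testing. \emph{IEEE Transactions on Information Theory} 52, 472--488.
\item Chambaz, A. (2006). Testing the order of a model. \emph{Annals of Statistics} 34, 1166--1203.
\item Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. \emph{Annals of Mathematical Statistics} 36, 369--401.
\item Jiang, H., Wan, Y. and Yang, G. (2022). Deviation inequalities and Cram\'er-type moderate deviations for the explosive autoregressive process. \emph{Bernoulli} 28, 2634--2662.
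\item L\'evy, P. (1931). Sur les s\'eries dont les termes sont des variables \'eventuelles ind\'ependantes. \emph{Studia Mathematica} 3, 119--155.
\item Leybourne, S. J. (1995). Testing for unit roots using forward and reverse Dickey--Fuller regressions. \emph{Oxford Bulletin of Economics and Statistics} 57, 559--571.
\item Merhav, N. (1989). The estimation of the model order in exponential families. \emph{IEEE Transactions on Information Theory} 35, 1109--1114.
\item Phillips, P. C. B. (2008). Unit root model selection. \emph{Journal of the Japan Statistical Society} 38, 65--74.
\item Phillips, P. C. B. (2012). Folklore theorems, implicit maps, and indirect inference. \emph{Econometrica} 80, 425--454.
\item Phillips, P. C. B. and Lee, J. H. (2015). Limit theory for VARs with mixed roots near unity. \emph{Econometric Reviews} 34, 1035--1056.
\item Phillips, P. C. B. and Magdalinos, T. (2007). Limit theory for moderate deviations from a unit root. \emph{Journal of Econometrics} 136, 115--130.
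\item Phillips, P. C. B. and Shi, S. (2018). Financial bubble implosion and reverse regression. \emph{Econometric Theory} 34, 705--753.
\item Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electronic Communications in Probability} 18, no.\ 82.
\item Tao, Y. and Yu, J. (2017). Model selection for explosive models. arXiv:1703.02720.
\item Vaaler, J. D. (1985). Some extremal functions in Fourier analysis. \emph{Bulletin of the American Mathematical Society} 12, 183--216.
\item Xu, C. and Fryzlewicz, P. (2026). A convolutional framework for detecting event-driven dynamics in energy price series. arXiv:2609.00402.
\end{list}

\end{document}
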